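# DECIDING DIFFERENTIABILITY OF THE MEAN STEADY-STATE SYSTEM TIME IN TANDEM QUEUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean steady-state system time of a queueing network may fail to be differentiable in a parameter of the service times. We ask whether this can be decided from the data of the model. We consider stable FIFO tandem queues with finitely many job types, rational data, and service times that are convex and piecewise affine in the parameter. The service times of one job may be dependent across stations. For this class we show that differentiability at a given rational point is decidable but *Ackermann-complete*, by reductions to and from reachability in Petri nets. The lower bound holds with deterministic arrivals and with the parameter entering a single service time. With fifty stations the problem is already not elementary. It follows that a subdifferential can be a nondegenerate interval while its consistent simulation estimator remains a singleton for a time that has no primitive recursive bound. If some operations may start before the job leaves the preceding station, the problem becomes undecidable.

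*Key words.* Derivative estimation, nonsmooth optimization, tandem queues, regenerative processes, Petri nets, decidability.

## 1. Introduction.

Methods for the optimization of stochastic systems usually need to know whether the objective function is smooth. For steady-state performance measures the answer is not obvious. Shapiro and Wardi (1994) found a G/D/1 queue whose mean system time is nondifferentiable at a dense set of values of the service time. Homem-de-Mello (2001) then gave consistent estimators of the whole subdifferential in regenerative systems, with an application to tandem queues. His Theorem 4.2 also gives a necessary and sufficient condition for smoothness. Under regeneration and subdifferentiability assumptions, the steady-state mean is differentiable at a point if and only if, with probability one, every sample-path function in a cycle is differentiable there.

This condition refers to cycles of all lengths. Suppose that the distributions are finitely supported and known exactly. *Can the condition be checked?* Simulation will eventually exhibit a kink if there is one, but it is not clear when the search may stop. For a single station with independent arrivals and affine service times, two linear programs settle the matter (see §6). One might expect a similar test for stations in series.

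In this paper we answer the question for stable FIFO tandem queues with finitely many job types, rational data and convex piecewise affine service times. The condition can be checked, but checking it is as hard as deciding reachability in Petri nets. In particular, no algorithm does it in primitive recursive time. The hard instances have constant interarrival times and iid service vectors whose components are dependent, and the parameter is simply added to the service time of one job type at one station.

The connection comes from Lindley's recursion. As long as no server idles, each job subtracts a vector from the waiting times and then adds another, and the waiting times stay nonnegative in between. This is the firing rule of a Petri net. The difficulty is that servers do idle, and that every finite sequence of jobs has positive probability. A single unintended tie, in any sequence, would produce a kink. Most of our construction serves to exclude such ties.

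Negative algorithmic results for queues are known in other settings. Gamarnik (2002, 2007) and Gamarnik and Katz (2009) prove undecidability of stability, or of exact stationary probabilities, for constrained random walks and for networks with priority rules. Those models can branch on whether a buffer is empty. A tandem queue has monotone convex dynamics and an explicit stability condition, and our problem is in fact decidable. Krob (1994) and Gaubert and Katz (2006) prove undecidability results for products of general max-plus matrices; §5 is in their spirit. The closest result on counter systems is that of Baumann et al. (2023), who relate reachability for counters truncated at zero to ordinary Petri net reachability. There the counters are truncated separately and the target is a prescribed state. Here idleness propagates downstream, and any tie with unequal slopes counts. Ties between optimal paths also produce kinks in first-passage percolation (Krishnan et al. 2021). We know of no earlier decision procedure or complexity bound for the differentiability of a steady-state mean in tandem queues.

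The remaining sections are arranged as follows. In §2 we describe the model and reduce differentiability to a property of finite job sequences. In §3 we give the decision procedure. In §4 we prove the lower bound and derive its consequence for simulation. In §5 we show that decidability is lost when precedence constraints depend on the job type. Two examples are given in §6, and §7 lists some open questions.

## 2. Background and basic assumptions.

A *line* consists of $K$ single-server FIFO stations in series, with unlimited buffers. Jobs have iid types drawn from a finite set, type $\tau$ having probability $p_\tau$. A job of type $\tau$ arrives $a(\tau)$ time units after its predecessor and requires service $s^k(\tau;\theta)$ at station $k$. The parameter $\theta$ is a scalar, and after a translation the point of interest is $\theta=0$.

**ASSUMPTION A1.** The numbers $p_\tau$ and $a(\tau)$ are positive rationals. Each $s^k(\tau;\cdot)$ is given as the maximum of finitely many affine functions with rational coefficients, and $s^k(\tau):=s^k(\tau;0)>0$.

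**ASSUMPTION A2.** For every $k$, we have $\sum_\tau p_\tau\,[s^k(\tau)-a(\tau)]<0$.

The *size* of a line is the number of bits in these data. By changing the unit of time we may assume that the interarrival times and all coefficients are integers. Let $B$ be the largest of the numbers $a(\tau)$ and $s^k(\tau)$.

A sequence of types will be called a *word*. Given a word $w=w_1\cdots w_N$, let $T_n^k$ be the time from the arrival of job $n$ to its departure from station $k$, the line being initially empty. With $T_n^0=T_0^k=0$ we have

$$T_n^k=\max\{T_{n-1}^k-a(w_n),\;T_n^{k-1}\}+s^k(w_n;\theta).\tag{2.1}$$

Write $T^k(w;\theta)$ for $T_N^k$, and put $T=T^K$. A *path* to station $k$ is a sequence of positions $t_1\le\dots\le t_k\le t_{k+1}=N$. We say that it *enters* station $j$ at $t_j$, and that it *starts* at $t_1$. Its weight is

$$L(t;\theta)=\sum_{j=1}^k\Big(s^j(w_{t_j};\theta)+\sum_{t_j<n\le t_{j+1}}\big[s^j(w_n;\theta)-a(w_n)\big]\Big).\tag{2.2}$$

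Iterating (2.1) gives the familiar formula $T^k(w;\theta)=\max_tL(t;\theta)$; see, e.g., Glynn and Whitt (1991). For a left-infinite word we use the supremum over paths. If $x=\cdots x_{-1}x_0$ is iid, this is the stationary solution of (2.1) (Loynes 1962). The function we study is

$$f(\theta)=\mathbb E\,[T(x;\theta)].$$

We say that a convex function *has a kink* if it is not differentiable at $0$. Its one-sided derivatives at $0$ are marked by subscripts $\pm$. A path is *optimal* if it maximizes $L(\cdot\,;0)$. For a finite word $w$, the function $T(w;\cdot)$ has a kink if and only if

$$L'_+(t)>L'_-(t')\quad\text{for some optimal paths }t,t'\text{ to station }K.\tag{2.3}$$

**LEMMA 2.1.** *Under Assumptions A1 and A2 there are a neighborhood $V$ of $0$ and an integrable random variable $\Lambda$ such that, with probability one, all paths in $x$ that start before $-\Lambda$ have negative weight throughout $V$. The function $f$ is finite and convex on $V$, and*

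$$f'_\pm=\mathbb E\,[T'_\pm(x)].\tag{2.4}$$

PROOF. Let $4\eta=\min_k\sum_\tau p_\tau[a(\tau)-s^k(\tau)]$. Choose a compact interval $V$ around $0$ on which the service times are positive, and so small that $\bar s^k(\tau)=\max_Vs^k(\tau;\cdot)$ satisfies $\bar s^k(\tau)\le2B$ and $\sum_\tau p_\tau[\bar s^k(\tau)-a(\tau)]\le-2\eta$. Let $\bar L$ be the weight (2.2) computed with $\bar s$. Let $\Lambda$ be the supremum of those $n\ge0$ for which some path starting at $-n$ has $\bar L\ge-\eta n$.

At most $K(n+1)^{K-1}$ paths start at $-n$. For each of them, $\bar L$ is at most $2KB$ plus a sum of $n$ independent variables with values in $[-B,2B]$ and means at most $-2\eta$. Applying Hoeffding's inequality for $n\ge4KB/\eta$, we obtain

$$\mathbb E\Lambda\le\frac{4KB}{\eta}+\sum_{n\ge1}K(n+1)^Ke^{-\eta^2n/(18B^2)}<\infty.\tag{2.5}$$

Since $T^k>0$, on $V$ the function $T^k(x;\cdot)$ is the maximum of the finitely many weights of paths starting at $-\Lambda$ or later. It is therefore convex, and both its size and its Lipschitz constant are at most a constant times $\Lambda+K$. Dominated convergence gives (2.4). □

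A tandem queue need not ever empty, so we next replace the empty state by a suitable word. Call a finite word $v$ *draining* if $\sum_i[s^k(v_i)-a(v_i)]<0$ for every $k$. Such words exist by A2: let $q$ be a common denominator of the $p_\tau$, and take $qp_\tau$ letters of each type $\tau$. The following lemma is a form of Homem-de-Mello's criterion for our model.

**LEMMA 2.2.** *Assume A1 and A2. Let $v$ be a draining word of length $q$, and let $J=3KqB+1$. Then $f$ has a kink if and only if $T(v^Jw;\cdot)$ has a kink for some finite word $w$.*

PROOF. The sum of $s^k-a$ over $n$ consecutive letters of a power of $v$ is at most $-\lfloor n/q\rfloor+qB\le-n/q+2qB$. Hence a portion of a path that advances $n$ positions within a power of $v$ contributes at most $J-1-n/q$ to its weight at $\theta=0$.

Choose an integer $r$ such that $\max_kT^k(x;0)\le r$ with positive probability. Let $G$ be the set of words $xv^{J+r}$ with $x$ satisfying this inequality. Then $G$ has positive probability. Consider a path in such a word that starts before the last $J$ copies of $v$. If it starts in $x$, its weight is at most $r+(J-1)-(J+r)=-1$. Otherwise it advances at least $qJ$ positions within $v^{J+r}$, and again its weight is at most $-1$. So it is not optimal.

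By Lemma 2.1, only finitely many paths matter on $V$. Thus, for almost every $y\in G$, we have $T^k(y;\cdot)=T^k(v^J;\cdot)$ near $0$ for all $k$. By (2.1),

$$T(yw;\cdot)=T(v^Jw;\cdot)\quad\text{near }0,\ \text{for every finite }w.\tag{2.6}$$

For each $w$, the input has the form $yw$ with $y\in G$ with positive probability. By ergodicity, almost every input has this form for some $w$. Finally, (2.4) shows that $f$ has a kink if and only if $T(x;\cdot)$ has one with positive probability. □

The same argument shows that a line started empty eventually agrees near $\theta=0$ with the stationary line. By (2.4) and the ergodic theorem, the estimator

$$\widehat\Gamma_N=\frac1N\sum_{n=1}^N\partial T_n^K(0)\tag{2.7}$$

of Homem-de-Mello (2001) therefore converges to $\partial f(0)$ with probability one.

We now recall the facts on counter systems that we need. A *Petri net* with $d$ places has finitely many transitions $\tau$. Each has a *guard* $u(\tau)\in\mathbb N^d$ and an *effect* $z(\tau)\in\mathbb Z^d$, with $u(\tau)+z(\tau)\ge0$. The transition can fire at a marking $\xi\ge u(\tau)$, and it then produces $\xi+z(\tau)$. The *reachability problem* asks whether some firing sequence leads from a given marking $\mu$ to a given marking $\nu$.

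A *vector addition system with states* (VASS) is a finite automaton whose transitions add integer vectors to finitely many counters, which must remain nonnegative. Its reachability problem asks for a run between two given configurations. A Petri net is easily written as a VASS. Conversely, reachability in a VASS with $d$ counters reduces in polynomial time to reachability in a Petri net with $d+3$ places (Hopcroft and Pansiot 1979).

The class ACKERMANN consists of the problems solvable in time bounded by the Ackermann function of a primitive recursive function of the input size. It is closed under complements and primitive recursive reductions, and its complete problems are not primitive recursive (Schmitz 2016). A function is *elementary* if it is bounded by a tower of exponentials of fixed height. We use three results.

- **(R1)** VASS reachability is decidable (Mayr 1984). It belongs to ACKERMANN, and it is primitive recursive for each fixed number of counters (Leroux and Schmitz 2019).
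- **(R2)** Petri net reachability is ACKERMANN-hard (Czerwiński and Orlikowski 2021, Leroux 2021).
- **(R3)** VASS reachability with eight counters is hard for the class TOWER, and so cannot be decided in elementary time (Czerwiński and Orlikowski 2022).

## 3. A decision procedure.

The recursion (2.1) tests whether a waiting time is zero, which a VASS cannot do. We avoid the test by allowing servers to idle voluntarily, as in the linear programming description of sample paths (see Chan and Schruben 2006). One equality at the end of the run then certifies that a path is optimal.

**THEOREM 3.1.** *From a line with $K$ stations satisfying A1 and A2 one can construct, in exponential time, a reachability instance for a VASS with $K+6$ counters that is positive if and only if $f$ has a kink. Consequently, differentiability of $f$ at $0$ is decidable. The problem belongs to ACKERMANN, and it is primitive recursive for each fixed $K$.*

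PROOF. Call integers $y_n^k$, $0\le n\le N$, $0\le k\le K$, a *schedule* for $w_1\cdots w_N$ if $y_0^k=y_n^0=0$ and, for $n,k\ge1$,

$$s^k(w_n)-a(w_n)\le y_n^k-y_{n-1}^k\le KB,\qquad y_n^k-y_n^{k-1}\ge s^k(w_n).\tag{3.1}$$

By induction from (2.1), every schedule satisfies $y_n^k\ge T_n^k(0)$. Moreover, the numbers $T_n^k(0)$ form a schedule. Only the bound $KB$ needs checking. Since $T_{n-1}^{k-1}\le T_{n-1}^k$, the recursion gives

$$T_n^k-T_{n-1}^k\le\max\{0,\;T_n^{k-1}-T_{n-1}^{k-1}\}+B,$$

so this increment is at most $kB$. It follows that (2.3) holds if and only if there are a schedule $y$ and paths $t,t'$ with

$$L(t;0)=y_N^K,\qquad L(t';0)=y_N^K,\qquad L'_+(t)-L'_-(t')\ge1.\tag{3.2}$$

Take $v$ and $J$ as in Lemma 2.2, with $q$ a common denominator of the $p_\tau$. The VASS guesses a word, a schedule and two paths, one job at a time. Its state records how much of the compulsory prefix $v^J$ has been read. It also records the highest stations $i,i'\in\{0,\dots,K\}$ entered so far by the two paths. There are $K$ counters holding $y_n^k-y_n^{k-1}$. There are also three signed registers, holding the current values of $L(t;0)-y^K$, $L(t';0)-y^K$ and $L'_+(t)-L'_-(t')$. Each register is stored as the difference of two counters, which may be decremented together at any time.

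To read a job, the VASS chooses its type $\tau$, integers $\delta^k\in[s^k(\tau)-a(\tau),KB]$, and new stations $j\ge i$ and $j'\ge i'$. Put $\delta^0=0$. The VASS first adds $\delta^k-\delta^{k-1}-s^k(\tau)$ to counter $k$, and then adds $s^k(\tau)$. Nonnegativity after the first addition is exactly the second condition in (3.1), with $\delta^k=y_n^k-y_{n-1}^k$. By (2.2), the weight of the first path grows by

$$1_{\{i\ge1\}}\,[s^i(\tau;\theta)-a(\tau)]+\sum_{i<k\le j}s^k(\tau;\theta),$$

and likewise for the second path. So the updates of the three registers are integers determined by the state and the choices just made.

Once the prefix has been read and $i=i'=K$, the VASS may move to a final state, decreasing the third register by one. In that state it may further decrease the third register and any of the first $K$ counters. The final state is reachable with all counters zero exactly when (3.2) holds for some word beginning with $v^J$. By Lemma 2.2, this means that $f$ has a kink. The numbers of states and transitions are at most exponential in the size of the line. The remaining assertions follow from (R1). □

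REMARK. A convex function of several variables is differentiable at an interior point of its domain if and only if all its partial derivatives exist there (Rockafellar 1970, Theorem 25.2). Theorem 3.1 therefore decides differentiability for vector parameters as well, one coordinate at a time.

## 4. Encoding a Petri net in a tandem queue.

We now show that the use of Petri nets in §3 cannot be avoided.

**THEOREM 4.1.** *From a Petri net with $d_0\ge1$ places and markings $\mu,\nu$ one can construct, in polynomial time, a line with $4d_0+6$ stations satisfying A1 and A2 such that $f$ has a kink if and only if $\nu$ is reachable from $\mu$. The line has constant interarrival times and equally likely job types. The parameter $\theta$ is added to the service time of one type at one station, and appears nowhere else.*

We first normalize the net. Put $d=d_0+2$, and write $P_k(\xi)=\xi_1+\dots+\xi_k$, with $P_0=0$.

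Add a new first place, on which the old transitions have guard and effect $0$, and set $\mu_1=\nu_1=1$. Add a transition $\varphi$ whose guard is $(M,0,\dots,0)$ and whose effect is the negative of its guard. Here $M=2+\sum_\tau\|z(\tau)\|_1$, the sum being over the old transitions. The transition $\varphi$ can never fire; it will serve to make the line stable.

Next add a last place, by giving both markings and every guard and effect the coordinate

$$\xi_d=\sum_{j<d}(d-1-j)\,\xi_j.$$

The coefficients are nonnegative, so the new guards are implied by the old ones and reachability is unchanged. This place is a variant of the controlling counter of Czerwiński and Orlikowski (2021). We now have

$$P_d(\xi)=\sum_{k<d}P_k(\xi)\qquad\text{for }\xi=\mu,\ \xi=\nu\text{ and every effect }\xi.\tag{4.1}$$

By the choice of $M$ for $k<d$, and by (4.1) for $k=d$,

$$P_k(z(\varphi))<0,\qquad\sum_\tau P_k(z(\tau))<0\qquad(1\le k\le d),\tag{4.2}$$

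where the sum now includes $\varphi$.

The job types are the transitions, which we call *ordinary*, and two *markers* $\mathsf S$ and $\mathsf F$. The markers have effect zero, and their guards are $u(\mathsf S)=\mu$ and $u(\mathsf F)=\nu$. All types are equally likely. Let $m=2d-1$ and $Q=11m^2$. Put $\varepsilon(\mathsf S)=0$, $\varepsilon(\mathsf F)=1$, and $\varepsilon(\tau)=3m$ for ordinary $\tau$. For $1\le\ell\le m$ define

$$\varepsilon_\ell(\tau)=\varepsilon(\tau)+3m^2\,1_{\{\ell=1,\ \tau=\mathsf F\}}+(3m^2+m)\,1_{\{\ell=m,\ \tau=\mathsf S\}},$$

$$\beta_\ell(\tau)=\begin{cases}\varepsilon_\ell(\tau)+Q\,u_k(\tau)&\text{if }\ell=2k-1,\\ \varepsilon_\ell(\tau)&\text{if }\ell\text{ is even.}\end{cases}$$

The line has a constant interarrival time $a$ and $m$ *levels*. Level $\ell$ consists of a *fast* station with service time $b_\ell$, followed by a *slow* station with service time $h_\ell$. These times are

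$$h_\ell(\tau)=a+Q\,P_{\lceil\ell/2\rceil}(z(\tau)),\qquad b_\ell(\tau;\theta)=b+\beta_\ell(\tau)-[h_{\ell-1}(\tau)-a]+\theta\,1_{\{\ell=m,\ \tau=\mathsf S\}},$$

where $h_0=a$. Notice that $b_\ell$ does not depend on $a$. Choose the integer $b$ so that every $b_\ell(\tau;0)$ is at least $2$. Then choose the integer $a$ so that each of the values $h_0(\tau),\dots,h_m(\tau)$ exceeds every $b_\ell(\tau';0)$ by at least $2$.

There are $2m=4d_0+6$ stations, and all the numbers have polynomially many bits. Fast service times are less than $a$. Together with (4.2), this shows that A2 holds and that the one-letter word $\varphi$ is draining.

Fix a word $w=w_1\cdots w_N$. By a *tuple* we mean a sequence of positions $t_1\le\dots\le t_m$. Define

$$X(n)=u(w_n)-\sum_{i<n}z(w_i),\qquad\Phi(t)=\sum_{k=1}^dX_k(t_{2k-1}),\qquad R(t)=\sum_{\ell=1}^m\varepsilon_\ell(w_{t_\ell}).$$

**LEMMA 4.1.** *For $|\theta|\le1$ we have*

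$$T(w;\theta)=c(w)+\max_t\big\{Q\,\Phi(t)+R(t)+\theta\,1_{\{w_{t_m}=\mathsf S\}}\big\},\tag{4.3}$$

*where $c(w)$ does not depend on $\theta$ and the maximum is over tuples.*

PROOF. Let $D_n^\ell$ be the departure time of job $n$ from level $\ell$, with $D_n^0=na$. Successive departures from level $\ell-1$ are separated by at least $\min_\tau h_{\ell-1}(\tau)$, which exceeds every fast service time. So no job waits at a fast station, and

$$D_n^\ell=\max\{D_{n-1}^\ell,\;D_n^{\ell-1}+b_\ell(w_n;\theta)\}+h_\ell(w_n).$$

Put $C_\ell(n)=\sum_{i\le n}h_\ell(w_i)$. Iterating the recursion gives

$$D_N^m=C_m(N)+\max_t\sum_{\ell=1}^m\big[b_\ell(w_{t_\ell};\theta)+C_{\ell-1}(t_\ell)-C_\ell(t_\ell-1)\big].$$

By the definition of $b_\ell$, the $\ell$th summand equals

$$a+b+\beta_\ell(w_{t_\ell})+\theta\,1_{\{\ell=m,\ w_{t_\ell}=\mathsf S\}}-\sum_{i<t_\ell}[h_\ell(w_i)-h_{\ell-1}(w_i)].$$

Finally, $h_\ell-h_{\ell-1}$ equals $Qz_k$ if $\ell=2k-1$, and vanishes if $\ell$ is even. □

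Call a tuple *optimal* if it attains the maximum in (4.3) at $\theta=0$. The function $\Phi$ is integer valued, and $0\le R\le9m^2+m<Q$. So the optimal tuples are those that maximize $\Phi$ and, subject to that, maximize $R$. By (4.3), $T(w;\cdot)$ has a kink if and only if there are optimal tuples $t,t'$ with $w_{t_m}=\mathsf S$ and $w_{t'_m}\ne\mathsf S$.

**LEMMA 4.2.** *If $\tau_1\cdots\tau_n$ is a firing sequence from $\mu$ to $\nu$, then $T(w;\cdot)$ has a kink for $w=\varphi^J\,\mathsf S\,\tau_1\cdots\tau_n\,\mathsf F$ and every $J$.*

PROOF. Let $i$ and $i'$ be the positions of $\mathsf S$ and $\mathsf F$. For $r\ge i$ we have

$$X(r)-X(i)=u(w_r)-\Big(\mu+\sum_{i\le j<r}z(w_j)\Big).\tag{4.4}$$

This vector is nonpositive for $i<r<i'$, because each transition can fire. It is zero for $r=i'$, because the sequence ends at $\nu$. For $r<i$,

$$X(r)-X(i)=(1-(i-r))\,u(\varphi)-\mu\le-\mu.$$

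This vector is nonpositive too, and its first coordinate is negative.

Thus the constant tuples at $i$ and at $i'$ both maximize $\Phi$, and every maximizer has $t_1\ge i$. Both constant tuples have $R=3m^2+m$. Any other tuple with $t_1\ge i$ has $w_{t_1}\ne\mathsf F$ and $w_{t_m}\ne\mathsf S$, so it has $R\le3m^2$. Hence the two constant tuples are optimal, and their slopes are $1$ and $0$. □

The converse has to cover all words, including those that bear no resemblance to a run of the net.

**LEMMA 4.3.** *Let $w$ be any finite word such that $T(w;\cdot)$ has a kink. Then there are positions $i<i'$ with $w_i=\mathsf S$ and $w_{i'}=\mathsf F$ such that the ordinary letters between them form a firing sequence from $\mu$ to $\nu$.*

PROOF. Let $t,t'$ be optimal tuples with $w_{t_m}=\mathsf S$ and $w_{t'_m}\ne\mathsf S$. Then $R(t)=R(t')$.

*Step 1: $t$ selects only letters $\mathsf S$, and $t'$ only letters $\mathsf F$.* Let $\rho=\sum_\ell\varepsilon(w_{t_\ell})$, and define $\rho'$ likewise from $t'$. Both lie in $[0,3m^2]$, and

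$$\rho+3m^2+m+3m^2\,1_{\{w_{t_1}=\mathsf F\}}=\rho'+3m^2\,1_{\{w_{t'_1}=\mathsf F\}}.$$

Since $\rho'\le3m^2$, the indicator on the right must be $1$ and the one on the left must be $0$. Hence $\rho+m=\rho'$.

Let $n_F$ and $n'_F$ count the levels at which $t$ and $t'$ select a letter $\mathsf F$. Reducing modulo $3m$, we see that $n_F+m-n'_F$ is a multiple of $3m$. It lies in $[0,2m]$, so it is zero. Thus $n_F=0$ and $n'_F=m$. Then $\rho'=m$ and $\rho=0$, which proves the claim.

*Step 2: both tuples may be taken constant.* Suppose that an ordinary letter occurs at a position $r$ between $t_1$ and $t_m$. By Step 1, $t_\ell<r<t_{\ell+1}$ for some $\ell$. One of the indices $\ell$ and $\ell+1$ is even. Replacing that coordinate of $t$ by $r$ gives a tuple with the same $\Phi$ and a larger $R$, which contradicts optimality.

So only markers occur between $t_1$ and $t_m$. Markers have effect zero, whence $X(t_\ell)=X(t_1)$ for all $\ell$. The constant tuple at $i:=t_1$ is therefore optimal. The same argument shows that the constant tuple at $i':=t'_1$ is optimal. Clearly $i\ne i'$.

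*Step 3: $X(i)=X(i')$.* Let $j=\min\{i,i'\}$, $j'=\max\{i,i'\}$ and $\Delta=X(j')-X(j)$. The two constant tuples have the same value of $\Phi$, so $P_d(\Delta)=0$. For $k<d$, consider the tuple that equals $j$ on the levels up to $2k-1$ and $j'$ on the others. Its value of $\Phi$ is the maximum value minus $P_k(\Delta)$. Hence $P_k(\Delta)\ge0$.

The vector $\Delta$ is an integer combination of $\mu$, $\nu$ and effects, so it satisfies the identity in (4.1). The nonnegative numbers $P_k(\Delta)$, $k<d$, thus have sum zero. It follows that $\Delta=0$.

*Step 4: the firing sequence.* Suppose that $i'<i$. By Step 3, the tuple $(i',i,\dots,i)$ maximizes $\Phi$. It has $R\ge6m^2+m$, whereas the optimal tuples have $R=3m^2+m$. This is impossible, so $i<i'$.

Fix $i<r<i'$ and $1\le k\le d$. Consider the tuple that equals $r$ at level $2k-1$, equals $i$ below that level, and equals $i'$ above it. By Step 3, its value of $\Phi$ is the maximum value plus $X_k(r)-X_k(i)$. Hence $X(r)\le X(i)$. By (4.4), which holds in any word with $w_i=\mathsf S$, each ordinary letter between $i$ and $i'$ can fire in its turn, starting from $\mu$. The equality $X(i')=X(i)$ says that the resulting marking is $\nu$. □

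PROOF OF THEOREM 4.1. Apply Lemma 2.2 with $v=\varphi$, and use Lemmas 4.2 and 4.3. □

**COROLLARY 4.1.** *For lines satisfying A1 and A2, deciding whether $f$ is differentiable at $0$ is ACKERMANN-complete. For lines with $K=50$ stations it cannot be done in elementary time.*

PROOF. The first assertion follows from Theorems 3.1 and 4.1 and (R2). For the second, use (R3). A VASS with eight counters gives a net with $d_0=11$ places, and $4d_0+6=50$. □

The construction also limits what can be learned from the consistent estimator (2.7).

**COROLLARY 4.2.** *For every primitive recursive function $F\ge1$ there is a line satisfying A1 and A2, of size $n$ say, with the following properties.*

*(i) The interval $\partial f(0)$ has positive length, which is less than $1/F(n)$.*

*(ii) Starting from an empty line, $\widehat\Gamma_N$ is a singleton for all $N\le F(n)$ and for every sequence of jobs.*

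PROOF. We may assume that $F$ is nondecreasing. Take a positive reachability instance whose shortest firing sequence has length $\lambda$, and form the line of Theorem 4.1. By Lemma 4.3, $T(w;\cdot)$ has no kink if $w$ has fewer than $\lambda+2$ letters. So $\widehat\Gamma_N$ is a singleton for $N\le\lambda+1$.

Near $0$, the function $T(x;\cdot)$ coincides with the system time computed from the last $\Lambda+1$ jobs. Its slopes are $0$ or $1$, by (4.3). Hence (2.4) gives

$$0<f'_+-f'_-\le P(\Lambda\ge\lambda+1)\le\frac{\mathbb E\Lambda}{\lambda+1}.$$

By (2.5), $\mathbb E\Lambda$ is bounded by an elementary function of $n$. Also, $n$ is polynomially bounded in the size of the instance. If $\lambda\le F(n)(1+\mathbb E\Lambda)$ held for all positive instances, exhaustive search would decide reachability in primitive recursive time, contrary to (R2). Any instance violating this bound has both properties. □

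## 5. Type-dependent precedence constraints.

In Theorem 3.1 every job obeys the same precedence constraints. Suppose now that the data also designate some pairs $(\tau,k)$ as *anticipatory*. For a job of type $\tau$, operation $k$ then starts as soon as server $k$ is free, without waiting for the job, as a setup task might. Formally, the term $T_n^{k-1}$ is deleted from (2.1) for such pairs. In (2.2) we discard the paths that enter a station $k$ at a job for which operation $k$ is anticipatory. The functions $T^k$ and $f$ are defined from the remaining paths.

**ASSUMPTION A3.** Some type $\varphi$ has no anticipatory operation, and the one-letter word $\varphi$ is draining.

**THEOREM 5.1.** *For lines with anticipatory operations satisfying A1–A3, the function $f$ is finite and convex near $0$, and it is undecidable whether $f$ is differentiable at $0$.*

PROOF. We first check the results of §2. Let $\gamma$ be the number of jobs after the last $\varphi$ in $x$; it has a geometric distribution. The path that enters all its stations at that job is allowed, so $T^k(x;\cdot)\ge-B\gamma$ on $V$. Paths starting at $-n$ with $n>\Lambda$ have weight below $-\eta n$. Hence no path with $n>\max\{\Lambda,B\gamma/\eta\}$ affects $T^k$ on $V$. This bound is integrable, so $f$ is finite and convex on $V$ and (2.4) holds. The proof of Lemma 2.2 with $v=\varphi$ now applies, because it uses $T^k>0$ only for words ending in $\varphi$.

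It is undecidable whether a two-counter machine, started with zero counters, reaches its halting state with zero counters (Minsky 1967). Encode a configuration by the indicator vector of its state, followed by $(c_1,c_2,-c_1,-c_2)$, where $c_1,c_2$ are the counters. Each branch of an instruction becomes a transition with a fixed effect. Its guard is $1$ in the coordinate of the current state. For a decrement of $c_j$, the guard is also $1$ in the coordinate $c_j$. For a successful zero test of $c_j$, it is $0$ in the coordinate $-c_j$. All other entries of the guard are $-\infty$.

With markings allowed in $\mathbb Z^{d_0}$, the firing sequences are exactly the computations of the machine. The initial and final markings $\mu,\nu$ are nonnegative.

Normalize this system as in §4, except that the transitions of the machine receive guard $-\infty$ in the last place. Then (4.1) and (4.2) still hold. Construct the same line, with one change. Whenever $u_k(\tau)=-\infty$, use $0$ in its place in $\beta_{2k-1}(\tau)$, and declare the slow station of level $2k-1$ anticipatory for $\tau$. The guard of $\varphi$ is finite, so A3 holds.

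Departures from a slow station are still separated by its service times. Hence Lemma 4.1 holds for all words beginning with $\varphi$, with $X_k(n)=-\infty$ whenever $u_k(w_n)=-\infty$. The proofs of Lemmas 4.2 and 4.3 apply unchanged to these words. They use that $\mu\ge0$, that $X$ is finite at markers and at letters $\varphi$, and that the even levels do not enter $\Phi$. All of this remains true. By Lemma 2.2, $f$ has a kink if and only if the machine halts with zero counters. □

## 6. Examples.

**(1) A single station.** Let $K=1$, let the service times $s(\tau)+\theta g(\tau)$ be affine, and suppose that interarrival times are independent of service times. Spitzer's (1956) identity gives

$$f(\theta)=\mathbb E[s+\theta g]+\sum_{n\ge1}\frac1n\,\mathbb E\Big[\sum_{i=1}^n\big(s(w_i)-a(w_i)+\theta g(w_i)\big)\Big]^+.$$

All terms are convex, so $f$ has a kink if and only if one of them does. This happens exactly when there are nonnegative integers $n_\tau$ with

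$$\sum_\tau n_\tau[s(\tau)-a(\tau)]=0,\qquad\sum_\tau n_\tau\,g(\tau)\ne0.$$

By homogeneity the $n_\tau$ may be taken rational, and two linear programs decide the question. The G/D/1 queue of Shapiro and Wardi (1994) is of this form. Here only the numbers of jobs of each type matter. In §4 their order matters as well.

**(2) A line that tests parity.** Take a net with one place and one transition, which adds two tokens. Let $\mu=0$ and $\nu=n$. Theorem 4.1 gives a line with ten stations and four job types, described by $O(\log n)$ bits. Its mean system time is differentiable at $0$ if and only if $n$ is odd. When $n$ is even, Lemma 4.3 shows that a simulation started empty cannot meet a kink in fewer than $n/2+2$ jobs.

## 7. Concluding remarks.

For finitely supported tandem queues with rational data, the sample-path criterion for differentiability can be turned into an algorithm, and the problem has the complexity of Petri net reachability. This is a worst-case statement about an exact property. It does not obstruct approximation: truncating at a depth given by the tail bound in Lemma 2.1 computes $\partial f(0)$ to any prescribed accuracy in elementary time. Corollary 4.2 shows why such approximations do not settle whether the set is a singleton.

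Two questions remain open. Our hard instances use dependence among the service times of a job, and we do not know the complexity when the stations are independent; Theorem 3.1 gives decidability in that case too. We also do not know the smallest number of stations for which the problem is not elementary. It is at most fifty.
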